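\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\DeclareMathOperator{\E}{\mathbf{E}}
\renewcommand{\P}{\operatorname{\mathbf{P}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbf{R}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\Mhat}{\widehat{M}}
\newcommand{\poly}{\mathcal{P}}
\newcommand{\srow}{\sigma_{\mathrm{row}}}
\newcommand{\scol}{\sigma_{\mathrm{col}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A short proof of the error bound for\\ low-rank matrix completion under Poisson noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of McRae and Davenport's Frobenius-norm error bound for three estimators of a low-rank matrix from subsampled Poisson counts. The original argument truncates the noise and then invokes a sharp theorem on the norm of a random matrix with independent entries. We instead bound the norm of the untruncated noise directly, using the fact that averaging over single entries defines a family of commuting orthogonal projections. The proof requires no counting of walks, comparison ensemble, net, or symmetrization, and its only tail estimate is Markov's inequality. It recovers the full theorem, with an explicit value for the universal constant and half the failure probability.
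\end{abstract}

\section{Introduction}

\subsection{Low-rank estimation from counts}
\label{sec:model}

We study the recovery of a nonnegative matrix $M \in \R^{m \times n}$ of rank $r$ from incomplete count data. Each position $(i,j)$ is observed with probability $p \in (0,1]$, and an observed position reports a Poisson count with mean $M_{ij}$. Filling the other positions with zeros gives a matrix $Y$ with entries
\[
  Y_{ij} = \eta_{ij}\xi_{ij}, \qquad
  \eta_{ij} \sim \operatorname{Bernoulli}(p), \quad
  \xi_{ij} \sim \operatorname{Poisson}(M_{ij}),
\]
where all the $\eta_{ij}$ and $\xi_{ij}$ are independent. The case $p=1$ is matrix denoising. McRae and Davenport \cite{MD}, who write $\mathcal{A}_\Omega^*(X)$ for $Y$, analyze the estimators
\begin{align*}
  \Mhat^{(1)} &\in \argmin_{M'} \ \norm{M'}_* \quad \text{s.t.} \quad \norm{Y - pM'} \le \delta, \\
  \Mhat^{(2)} &\in \argmin_{M'} \ \norm{Y - pM'}_F^2 + \lambda \norm{M'}_*, \\
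  \Mhat^{(3)} &\in \argmin_{M'} \ \norm{Y - pM'}_F \quad \text{s.t.} \quad \rank(M') \le r.
\end{align*}
Here $M'$ ranges over $[0,\infty)^{m \times n}$, and $\norm{\cdot}_*$, $\norm{\cdot}$, $\norm{\cdot}_F$ are the nuclear, operator, and Frobenius norms.

\subsection{Summary of the main result and its proof}

The main theorem of \cite{MD} says that, when suitably tuned, all three estimators have error at most a constant times $\sqrt{r/p}\,\widetilde{\sigma}(M)$, plus a logarithmic term, where
\[
  \widetilde{\sigma}(M)
  = \max_i \sqrt{\sum_j \big(M_{ij} + (1-p)M_{ij}^2\big)}
  + \max_j \sqrt{\sum_i \big(M_{ij} + (1-p)M_{ij}^2\big)} .
\]
Theorem~\ref{thm:main} below contains the precise statement. Standard linear algebra reduces it to a bound on the operator norm of the noise $Z = Y - pM$. The difficulty is that no logarithm may multiply $\widetilde{\sigma}(M)$, which rules out the matrix Bernstein inequality.

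We bound $\norm{Z}$ by following $k \approx \log (m \wedge n)$ steps of the power method. Every iterate is a random vector $f$ whose coordinates are polynomials of low degree in the entries of $Z$. We show that all such vectors satisfy
\begin{equation}
  \label{eq:idea}
  \big(\E |Zf|^2\big)^{1/2} \le \big(\sqrt{p}\,\widetilde{\sigma}(M) + 2b\sqrt{k}\,\big) \big(\E |f|^2\big)^{1/2},
\end{equation}
where $|\cdot|$ is the Euclidean norm and $b$ bounds the effect of multiplying a polynomial of degree at most $k$ by a single entry. The reason is that such a polynomial has total influence at most $k$: it cannot depend strongly on many entries at once. Although Poisson variables are unbounded, $b$ is at most $3(\max_{ij} M_{ij} + k)$. This yields the logarithmic term of \cite{MD} without any truncation.

\subsection{Comparison to prior work}
\label{sec:lit}

The proof in \cite{MD} derives a Poisson tail bound, truncates and recenters $Z$, and applies a theorem of Lata{\l}a, van Handel, and Youssef \cite[Theorem 4.9 and Remark 4.11]{LvHY}, which refines work of Bandeira and van Handel \cite{BvH}. Most of the work lies in that theorem. Its proof expands trace moments over closed walks, sorts the walks by shape, and compares the result with the moments of an auxiliary i.i.d.\ matrix, whose norm must then be estimated separately. Brailovskaya and van Handel \cite{BrvH} obtain a sharper comparison through the Wick formula, for symmetric entries whose moments are dominated by Gaussian ones.

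A more recent line of work treats a random matrix as a multiplication operator on polynomials of low degree. We use this viewpoint too, and we do not claim it as new. Heidary \cite{Heidary} applies it to sparse subspace embeddings, representing each entry by a Jacobi matrix. The two papers closest to ours are the following.

Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti, and Wang \cite{Fock} split a Gaussian matrix into creation and annihilation operators and obtain a short proof of a sharp norm bound. Our splitting \eqref{eq:split} is an analogue of theirs, and the exchange of indices in Lemma~\ref{lem:proj} plays the role of their partial transpose. Their argument for random matrices uses the Gaussian commutation relations, so reaching subsampled Poisson noise from it takes a further step, such as truncation followed by a universality theorem. They also announce forthcoming operator-theoretic proofs of Bernstein-type inequalities, which we have not seen.

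Meller \cite[Proposition 1.4]{Meller}, extending an argument for Rademacher entries that he credits to Fang, handles independent entries satisfying $\norm{Z_{ij}}_{L^{2q}} \le \kappa \norm{Z_{ij}}_{L^q}$ for all $q \ge 1$. He groups a product basis of orthogonal polynomials by vertex sets and controls the resulting blocks with a random perturbation, an $L^4$--$L^2$ comparison, and a net. This leads to two-sided estimates, which our method does not give. However, his leading term carries the factor $\kappa$, which is unbounded in our model as $p$ or a rate tends to zero.

What we add is the proof of \eqref{eq:idea} from conditional expectations alone. It applies directly to asymmetric, sparse, unbounded entries, and it leaves neither an auxiliary matrix nor residual blocks to estimate. The individual tools are classical, and we prove each of them. The two inequalities in Lemma~\ref{lem:proj} are the degree bound on total influence (see \cite[Chapter 8]{OD}) and a discrete form of the usual $L^2$ bound for the divergence in Malliavin calculus (see \cite{DH} for this calculus on product spaces). The Charlier recurrence can be found in \cite{Chihara}. Our deterministic step condenses that of \cite{MD} using the decomposition of Recht, Fazel, and Parrilo \cite{RFP}; arguments of this kind appear earlier in \cite{CP,KLT}.

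\subsection{Paper outline}

Section~\ref{sec:poisson} states the theorem and gives the entire proof. Section~\ref{sec:bounded} records what the same argument gives for bounded entries, and Section~\ref{sec:conclusion} mentions two remaining questions.

\section{Upper bounds}

\subsection{Poisson noise}
\label{sec:poisson}

Our goal is the following statement. Its last assertion is \cite[Theorem 1]{MD}, with probability $1-\epsilon$ in place of $1-2\epsilon$.

\begin{theorem}
\label{thm:main}
In the model of Section~\ref{sec:model}, let $\lambda_{\max} = \max_{ij} M_{ij}$, fix $\epsilon \in (0,1/2)$, and put
\[
  k = \Big\lceil \log_4 \frac{m \wedge n}{\epsilon} \Big\rceil, \qquad
  B = 2\sqrt{p}\,\widetilde{\sigma}(M) + 12(\lambda_{\max} + k)\sqrt{k}.
\]
With probability at least $1-\epsilon$, for all $\delta \ge B$ and $\lambda \ge 2pB$,
\begin{equation}
  \label{eq:errors}
  \norm{\Mhat^{(1)} - M}_F \le \frac{4\sqrt{2r}\,\delta}{p}, \quad
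  \norm{\Mhat^{(2)} - M}_F \le \frac{2\sqrt{2r}\,\lambda}{p^2}, \quad
  \norm{\Mhat^{(3)} - M}_F \le \frac{2\sqrt{2r}\,B}{p}.
\end{equation}
The same statement holds with $B$ replaced throughout by the larger quantity
\[
  A(M,p,\epsilon) = 2\sqrt{p}\,\widetilde{\sigma}(M) + \frac{8\epsilon}{\sqrt{mn}}
  + C \max\Big\{\lambda_{\max},\, 4\log\frac{2mn}{\epsilon}\Big\} \sqrt{\log\frac{m \vee n}{\epsilon}},
  \qquad C = 21.
\]
\end{theorem}

We begin with the deterministic reduction.

\begin{lemma}
\label{lem:det}
Let $Z = Y - pM$, and let $B$ be any positive number with $\norm{Z} \le B$. Then \eqref{eq:errors} holds for all $\delta \ge B$ and $\lambda \ge 2pB$.
\end{lemma}

\begin{proof}
Let $P$ and $Q$ be the orthogonal projections onto the column and row spaces of $M$. Split any matrix $H$ into the orthogonal pieces $H_1 = PH + (I-P)HQ$ and $H_2 = (I-P)H(I-Q)$. The singular value decompositions of $M$ and $H_2$ combine into one for $M + H_2$, so
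\[
  \norm{M+H}_* \ge \norm{M}_* + \norm{H_2}_* - \norm{H_1}_* \ge \norm{M}_* + \norm{H}_* - 2\norm{H_1}_* .
\]
Since $\rank(H_1) \le 2r$ and $\norm{H_1}_F \le \norm{H}_F$, this gives
\begin{equation}
  \label{eq:nuclear}
  \norm{H}_* + \norm{M}_* - \norm{M+H}_* \le 2\sqrt{2r}\,\norm{H}_F .
\end{equation}

The matrix $M$ is feasible in all three programs. For $H = \Mhat^{(1)} - M$, we therefore have $\norm{H} \le 2\delta/p$ and $\norm{M+H}_* \le \norm{M}_*$. By \eqref{eq:nuclear},
\[
  \norm{H}_F^2 \le \norm{H}\,\norm{H}_* \le \frac{2\delta}{p} \cdot 2\sqrt{2r}\,\norm{H}_F .
\]
For the other two programs, we use
\[
  \norm{Y - p(M+H)}_F^2 - \norm{Y - pM}_F^2
  = p^2\norm{H}_F^2 - 2p \operatorname{tr}(Z^T H)
  \ge p^2\norm{H}_F^2 - 2pB\norm{H}_* .
\]
For $H = \Mhat^{(2)} - M$, the left side is at most $\lambda(\norm{M}_* - \norm{M+H}_*)$. Then $2pB \le \lambda$ and \eqref{eq:nuclear} give $p^2\norm{H}_F^2 \le 2\sqrt{2r}\,\lambda\norm{H}_F$. For $H = \Mhat^{(3)} - M$, the left side is at most zero and $\rank(H) \le 2r$, so $p^2\norm{H}_F^2 \le 2pB\sqrt{2r}\,\norm{H}_F$.
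\end{proof}

We next bound the norm of an arbitrary $m \times n$ matrix $Z$ whose entries are independent and centered, with finite moments of all orders. For scalar or vector functions of $Z$, write $\ip{g}{f} = \E g^T f$ and $\norm{f}_2^2 = \ip{f}{f}$. Let $\poly_k \subset L^2$ be the finite-dimensional space of real polynomials of total degree at most $k$ in the entries of $Z$.

For a position $\alpha = (i,j)$, let $E_\alpha$ denote expectation over $Z_\alpha$ with all other entries held fixed, and let $D_\alpha = I - E_\alpha$. These are orthogonal projections in $L^2$, and by independence they all commute. They map $\poly_k$ into itself, because $E_\alpha$ replaces each power of $Z_\alpha$ by a constant.

\begin{lemma}
\label{lem:proj}
For $h \in \poly_k$,
\begin{equation}
  \label{eq:influence}
  \sum_\alpha \norm{D_\alpha h}_2^2 \le k \norm{h}_2^2 .
\end{equation}
For any set $F$ of positions and any $h_\alpha \in L^2$,
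\begin{equation}
  \label{eq:swap}
  \Big\lVert \sum_{\alpha \in F} D_\alpha h_\alpha \Big\rVert_2^2 \le \sum_{\alpha,\beta \in F} \norm{D_\beta h_\alpha}_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
The $D_\alpha$ are simultaneously diagonalizable on $\poly_k$, with eigenvalues $0$ and $1$. A monomial of degree at most $k$ involves at most $k$ entries, so the product of the $D_\alpha$ over any $k+1$ distinct positions vanishes on $\poly_k$. Hence every eigenvalue of $\sum_\alpha D_\alpha$ on $\poly_k$ is at most $k$, which is \eqref{eq:influence}. To get \eqref{eq:swap}, use self-adjointness and commutativity to write
\[
  \ip{D_\alpha h_\alpha}{D_\beta h_\beta} = \ip{D_\beta h_\alpha}{D_\alpha h_\beta}
  \le \tfrac12 \norm{D_\beta h_\alpha}_2^2 + \tfrac12 \norm{D_\alpha h_\beta}_2^2 ,
\]
and sum over $\alpha, \beta \in F$.
\end{proof}

The next lemma is the main step. Put
\[
  s_{ij} = \norm{Z_{ij}}_2, \qquad
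  \srow^2 = \max_i \sum_j s_{ij}^2, \qquad
  \scol^2 = \max_j \sum_i s_{ij}^2 .
\]

\begin{lemma}
\label{lem:norm}
Let $k \ge 1$ be an integer, and suppose that
\begin{equation}
  \label{eq:b}
  \norm{Z_\alpha h}_2 \le b \norm{h}_2 \quad \text{for all positions } \alpha \text{ and all } h \in \poly_k .
\end{equation}
Then $\E \norm{Z}^{2k} \le (m \wedge n) L^{2k}$, where $L = \srow + \scol + 2b\sqrt{k}$.
\end{lemma}

\begin{proof}
Every $h \in \poly_k$ satisfies the product rule
\begin{equation}
  \label{eq:product}
  \norm{D_\beta (Z_\alpha h)}_2 \le b \norm{D_\beta h}_2 + \mathbf{1}_{\{\beta = \alpha\}}\, s_\alpha \norm{h}_2 .
\end{equation}
Indeed, if $\beta \ne \alpha$, then $D_\beta(Z_\alpha h) = Z_\alpha D_\beta h$, and \eqref{eq:b} applies. If $\beta = \alpha$, the left side is at most $\norm{Z_\alpha D_\alpha h}_2 + \norm{Z_\alpha E_\alpha h}_2$. Here \eqref{eq:b} applies to the first term, and by independence the second equals $s_\alpha \norm{E_\alpha h}_2 \le s_\alpha \norm{h}_2$.

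Now let $f \in \poly_{k-1}^n$ and $g = Zf \in \poly_k^m$. Writing $g_i = D_{ij} g_i + E_{ij} g_i$, we have
\[
  \ip{g_i}{Z_{ij} f_j} = \ip{g_i}{D_{ij}(Z_{ij} f_j)} + \ip{Z_{ij} E_{ij} g_i}{f_j}.
\]
Because $Z_{ij}$ is centered, $Z_{ij} E_{ij} g_i$ is unchanged by $D_{ij}$. Summing over $i$ and $j$ thus gives
\begin{equation}
  \label{eq:split}
  \norm{g}_2^2 = \ip{g}{u} + \ip{v}{f}, \qquad
  u_i = \sum_j D_{ij}(Z_{ij} f_j), \qquad
  v_j = \sum_i D_{ij}(Z_{ij} E_{ij} g_i).
\end{equation}
To bound $u$, apply \eqref{eq:swap} within each row, then \eqref{eq:product} with the triangle inequality in $\ell_2$, and finally \eqref{eq:influence}:
\begin{align*}
  \norm{u}_2
  &\le \Big( \sum_{i,j,l} \norm{D_{il}(Z_{ij} f_j)}_2^2 \Big)^{1/2} \\
  &\le b \Big( \sum_j \sum_{i,l} \norm{D_{il} f_j}_2^2 \Big)^{1/2}
     + \Big( \sum_j \norm{f_j}_2^2 \sum_i s_{ij}^2 \Big)^{1/2}
  \le (b\sqrt{k} + \scol) \norm{f}_2 .
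\end{align*}
No dimensional factor appears because, for each $j$, the pair $(i,l)$ visits every position exactly once. To bound $v$, do the same within each column. Since $E_{ij}$ is a contraction that commutes with $D_{lj}$, it can be dropped after \eqref{eq:product} is applied:
\begin{align*}
  \norm{v}_2
  &\le \Big( \sum_{j,i,l} \norm{D_{lj}(Z_{ij} E_{ij} g_i)}_2^2 \Big)^{1/2} \\
  &\le b \Big( \sum_i \sum_{l,j} \norm{D_{lj} g_i}_2^2 \Big)^{1/2}
     + \Big( \sum_i \norm{g_i}_2^2 \sum_j s_{ij}^2 \Big)^{1/2}
  \le (b\sqrt{k} + \srow) \norm{g}_2 .
\end{align*}
Cauchy--Schwarz in \eqref{eq:split} now yields $\norm{Zf}_2 \le L \norm{f}_2$. By symmetry, the same inequality holds for $Z^T$ on $\poly_{k-1}^m$.

Starting from $W_0 = I_n$, multiply on the left alternately by $Z$ and $Z^T$ to obtain $W_1, \dots, W_k$. The entries of $W_t$ lie in $\poly_t$, so each step multiplies the $L^2$ norm of each column by at most $L$. Since $W_k^T W_k = (Z^T Z)^k$,
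\[
  \E \norm{Z}^{2k} \le \E \norm{W_k}_F^2 \le n L^{2k} .
\]
Transposing $Z$ replaces $n$ by $m$.
\end{proof}

Checking \eqref{eq:b} for our noise is a calculation in one variable.

\begin{lemma}
\label{lem:poisson}
For every $k \ge 1$, the matrix $Z = Y - pM$ satisfies \eqref{eq:b} with $b = 3(\lambda_{\max} + k)$.
\end{lemma}

\begin{proof}
Let $\mu = M_\alpha$ and $\xi = \xi_\alpha$. We may assume $\mu > 0$, since otherwise $Z_\alpha = 0$. The Charlier polynomials $c_j$, of degree $j$, are defined by
\[
  G_t(x) = e^{-\mu t}(1+t)^x = \sum_{j \ge 0} c_j(x) \frac{(\sqrt{\mu}\,t)^j}{\sqrt{j!}} .
\]
Comparing coefficients in the identities $\E G_s(\xi) G_t(\xi) = e^{\mu s t}$ and $x G_t = (1+t)(\partial_t + \mu) G_t$ shows that the $c_j(\xi)$ are orthonormal and that, with $c_{-1} = 0$,
\[
  x c_j = \sqrt{\mu(j+1)}\, c_{j+1} + (\mu + j)\, c_j + \sqrt{\mu j}\, c_{j-1} .
\]
Multiplication by $\xi$ is thus the sum of a diagonal operator and two weighted shifts. For a polynomial $q$ of degree at most $k$, it follows that
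\[
  \norm{\xi q(\xi)}_2 \le \big( \sqrt{\mu(k+1)} + \mu + k + \sqrt{\mu k}\, \big) \norm{q(\xi)}_2 \le (2\mu + 3k) \norm{q(\xi)}_2 .
\]
The same bound holds with $Y_\alpha$ in place of $\xi$, because
\[
  \norm{Y_\alpha q(Y_\alpha)}_2^2 = p \norm{\xi q(\xi)}_2^2
  \quad \text{and} \quad
  \norm{q(Y_\alpha)}_2^2 \ge p \norm{q(\xi)}_2^2 .
\]
As $Z_\alpha = Y_\alpha - p\mu$, we get $\norm{Z_\alpha q(Y_\alpha)}_2^2 \le b^2 \norm{q(Y_\alpha)}_2^2$. When the other entries are fixed, any $h \in \poly_k$ has the form $q(Y_\alpha)$, so averaging over those entries proves \eqref{eq:b}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The entries of $Z = Y - pM$ are independent and centered, have all moments, and satisfy $s_{ij}^2 = p(M_{ij} + M_{ij}^2) - p^2 M_{ij}^2$. Hence $\srow + \scol = \sqrt{p}\,\widetilde{\sigma}(M)$, and with $b$ from Lemma~\ref{lem:poisson} we have $B = 2L$. By Lemma~\ref{lem:norm} and Markov's inequality,
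\[
  \P(\norm{Z} > B) \le (m \wedge n)\, 4^{-k} \le \epsilon ,
\]
and Lemma~\ref{lem:det} gives \eqref{eq:errors}.

To compare $B$ with $A$, let $\ell = \log((m \vee n)/\epsilon)$ and $K = \max\{\lambda_{\max}, 4\log(2mn/\epsilon)\}$. Since $\lceil x \rceil \le 2x$ for $x \ge 1/2$, we have $k \le \ell/\log 2 \le 3\ell/2 \le 3K/8$. Therefore
\[
  12(\lambda_{\max} + k)\sqrt{k} \le 12 \cdot \tfrac{11}{8} \cdot \sqrt{\tfrac32}\, K \sqrt{\ell} \le 21 K \sqrt{\ell} .
\]
So $B \le A(M,p,\epsilon)$, and on the same event Lemma~\ref{lem:det} applies with $A(M,p,\epsilon)$ in place of $B$.
\end{proof}

\subsection{Corollary on bounded noise}
\label{sec:bounded}

The Poisson law was needed only to compute $s_{ij}$ and $b$. For bounded entries, Lemma~\ref{lem:norm} gives a tail bound of the form that \cite{MD} quotes from \cite{LvHY}.

\begin{corollary}
Let $Z$ be an $m \times n$ matrix with independent centered entries such that $|Z_{ij}| \le b$ almost surely, where $b > 0$. Then, for $t \ge 4b$,
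\[
  \P\big( \norm{Z} \ge 2(\srow + \scol) + t \big) \le (m \wedge n) \exp\Big( -\frac{t^2}{24 b^2} \Big).
\]
\end{corollary}

\begin{proof}
Condition \eqref{eq:b} holds for every $k$. Take $k = \lfloor t^2/(16b^2) \rfloor \ge t^2/(32b^2)$. Then $2L \le 2(\srow + \scol) + t$, so Markov's inequality bounds the probability by $(m \wedge n) 4^{-k}$. Finally, $(\log 4)/32 > 1/24$.
\end{proof}

\section{Conclusion and future work}
\label{sec:conclusion}

We have proved the upper bound of \cite{MD} without appealing to any theorem of random matrix theory. Two inequalities for commuting projections take the place of the quoted norm bound, and a three-term recurrence takes the place of the tail estimate and truncation.

Two questions remain. For bounded rates, the second term of $B$ has order $\log^{3/2}((m \wedge n)/\epsilon)$, and we have not determined how far this can be reduced. Also, in the model of \cite{MD} with independent multinomial rows, the error bound given there has a multiplicative logarithm. Entries in the same row are dependent in that model, so Lemma~\ref{lem:norm} does not apply as it stands. A version for independent rows might remove that factor.

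\end{document}
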